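\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On the Possible Convergence Curves of the Parallel Schwarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Laplace equation on an interval covered by equal subdomains, the maximum norms of the powers of the parallel Schwarz operator are known to stagnate and then to decrease at least every second step. We ask which sequences of norms occur as the decomposition varies, under the restriction that only consecutive subdomains meet. On an interval, the eigenvalues determine the whole sequence up to a factor of two in the tolerance and a sharp factor of two in the iteration count. For mirror-symmetric decompositions we find all possible sequences. The situation is the opposite on every smooth bounded domain of dimension at least two. There, every finite, positive, decreasing, strictly submultiplicative sequence starting from one is attained exactly, with arbitrarily small spectral radius, if the subdomains may be disconnected and of very different sizes.
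\end{abstract}

\section{Introduction and main results}

The \emph{convergence curve} of a stationary iteration with error operator $T$ is the sequence $\|T^n\|$, $n\ge0$, of its worst-case errors. The spectral radius describes only the final slope of this curve, whereas scalability depends on when the curve reaches a given tolerance. For the parallel Schwarz method (PSM) in the maximum norm, the curve was studied by Ciaramella, Hassan and Stamm \cite{CHS1}. They consider the one-dimensional Laplace equation with $N$ equal subdomains and prove that the curve first drops below one at $n=\lceil N/2\rceil$. It then decreases strictly at each step for even $N$, and at least at every second step for odd $N$. This suggests a question: which curves can occur at all, if we are free to choose the decomposition?

The existing theory starts from a given geometry. Chains of fixed-sized subdomains are treated in \cite{CG,CCGV}, and spectra and convergence factors for equal subdomains in \cite{BDKP,GZ}. For unions of discs or balls, the time of the first contraction is bounded in \cite{CHS2}, and energy norm estimates are proved in \cite{RS}. To our knowledge, the set of possible curves has not been investigated. The corresponding question for GMRES was answered by Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS}: any non-increasing curve is possible, whatever the eigenvalues. They may choose the matrix freely, while here the equation and the domain are fixed. We show that for the PSM the answer depends on the dimension. We build on three classical ideas:
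\begin{itemize}
\item the stochastic interpretation of Schwarz methods, due to Lions \cite{Lions};
\item the link between passage times and eigenvalues of birth and death chains \cite{KM,Keilson,Fill}, and the reconstruction of a string from its spectrum by continued fractions \cite{GK};
\item Wallen's realisation of a submultiplicative sequence by the powers of a weighted shift, see \cite{Halmos}.
\end{itemize}

Let us fix the setting. A \emph{chain decomposition} of a bounded domain $\Omega\subset\mathbb R^d$ is a cover $\Omega=\Omega_1\cup\dots\cup\Omega_N$, $N\ge2$, by Lipschitz open sets with $\overline\Omega_i\cap\overline\Omega_j=\emptyset$ for $|i-j|\ge2$. Each point of the interface $\Gamma:=\Omega\cap\bigcup_j\partial\Omega_j$ then lies in exactly one subdomain. For the Laplace equation with Dirichlet conditions, the PSM maps an error $v$ on $\Gamma$ to $Tv$. On $\Gamma\cap\Omega_j$, this is the harmonic function in $\Omega_j$ with data $v$ on $\partial\Omega_j\cap\Omega$ and $0$ on $\partial\Omega_j\cap\partial\Omega$. We write $\|\cdot\|$ for the supremum norm of bounded Borel functions on $\Gamma$ and for the induced operator norm. We denote the spectral radius of $T$ by $\rho$, and the iteration count by
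\[
\nu(\eps):=\min\{n:\|T^n\|\le\eps\},\qquad 0<\eps<1 .
\]
As $T$ is positive, $\|T^n\|=\|T^n\one\|\le1$; see \cite{CHS1,CHS2}.

In one dimension we take $\Omega=(0,L)$ and $\Omega_j=(a_j,b_j)$, where
\begin{equation}\label{eq:order}
0=a_1<a_2<b_1<a_3<b_2<\dots<a_N<b_{N-1}<b_N=L .
\end{equation}
The overlaps are $\delta_j:=b_j-a_{j+1}$. With $v(0)=v(L)=0$ we have
\begin{equation}\label{eq:T}
(Tv)(x)=\frac{b_j-x}{b_j-a_j}\,v(a_j)+\frac{x-a_j}{b_j-a_j}\,v(b_j),\qquad x\in\Gamma\cap\Omega_j .
\end{equation}
For equal lengths $\ell$ and overlaps $\delta<\ell/2$, this is the matrix of \cite{CHS1} without its two zero rows and columns. Our first result says that the eigenvalues of $T$ govern the entire curve, although $T$ need not be normal.

\begin{theorem}\label{thm:general}
For every decomposition \eqref{eq:order}, the eigenvalues of $T$ are $\pm\lambda_1,\dots,\pm\lambda_{N-1}$ with $1>\lambda_1>\dots>\lambda_{N-1}>0$. Let $S$ be a random variable with generating function
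\[
\EE z^S=z^N\prod_{i=1}^{N-1}\frac{1-\lambda_i^2}{1-\lambda_i^2z^2},
\]
and put $s_n:=\PP(S>n)$.
\begin{itemize}
\item[\rm(a)] For all $n\ge0$ it holds that $1-\sqrt{1-s_{2n}}\le\|T^n\|\le s_n$.
\item[\rm(b)] There is a family of decompositions with the same eigenvalues along which $\|T^n\|\to s_n$ for every $n$.
\item[\rm(c)] Let $K:=\sum_{j=1}^{N-1}\dfrac{b_j(L-a_{j+1})}{L\,\delta_j}$. Then $K=\sum_i(1-\lambda_i^2)^{-1}$, and for $0<\eps<1$,
\[
\max\Bigl\{\frac{1-\eps}{2}K,\ \frac{\log\eps}{\log\rho}\Bigr\}\le\nu(\eps)\le4K+2\,\frac{\log\eps}{\log\rho}\le4K\Bigl(1+\log\frac1\eps\Bigr).
\]
\end{itemize}
\end{theorem}

We call a decomposition \eqref{eq:order} \emph{symmetric} if $a_{N+1-j}=L-b_j$ for all $j$. In this class our question has a complete answer.

\begin{theorem}\label{thm:sym}
Let $L>0$ and $N\ge2$.
\begin{itemize}
\item[\rm(a)] For a symmetric decomposition, let $(\mu_1,\dots,\mu_{N-1})$ be the list
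\begin{align*}
&(\lambda_1,-\lambda_2,\lambda_3,-\lambda_4,\dots,\lambda_{N-1})&&\text{if $N$ is even},\\
&(\lambda_1,-\lambda_1,\lambda_3,-\lambda_3,\dots,\lambda_{N-2},-\lambda_{N-2})&&\text{if $N$ is odd}.
\end{align*}
Then
\begin{equation}\label{eq:curve}
\sum_{n\ge1}\bigl(\|T^{n-1}\|-\|T^n\|\bigr)z^n=z^{\lceil N/2\rceil}\prod_{i=1}^{N-1}\frac{1-\mu_i}{1-\mu_iz}.
\end{equation}
\item[\rm(b)] Every list $1>\lambda_1>\dots>\lambda_{N-1}>0$ belongs to exactly one symmetric decomposition of $(0,L)$.
\item[\rm(c)] For a symmetric decomposition with $N$ odd, the contraction factor $\|T^{n+2}\|/\|T^n\|$ is non-increasing in $n$, with limit $\rho^2$. With $N\ge4$ even, it is alternately above and below $\rho^2$ for large $n$.
\end{itemize}
\end{theorem}

In higher dimensions, essentially no constraint remains except $\|T^{i+j}\|\le\|T^i\|\|T^j\|\le1$.

\begin{theorem}\label{thm:any}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. Let $m\ge1$, and let $1=c_0\ge c_1\ge\dots\ge c_m>0$ satisfy
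\begin{equation}\label{eq:sub}
c_{i+j}<c_ic_j\qquad\text{whenever } i,j\ge1,\quad i+j\le m,\quad c_{i+j}<1 .
\end{equation}
For each $\eps>0$ there is a chain decomposition of $\Omega$ into $m+1$ possibly disconnected subdomains such that
\[
\|T^n\|=c_n\quad(0\le n\le m),\qquad \rho^{m+1}\le\|T^{m+1}\|\le\eps .
\]
The pointwise limits of the convergence curves of chain decompositions of $\Omega$ are exactly the submultiplicative sequences in $[0,1]$ with $c_0=1$.
\end{theorem}

Formula \eqref{eq:curve} turns the inequalities of \cite{CHS1} into an identity and explains the role of parity. For odd $N$ the product is even in $z$, so that every second step gains nothing. For even $N$ all the $\lambda_i$ appear, so that the curve determines the symmetric decomposition.

By Theorem \ref{thm:general} (a), the iteration counts of two decompositions \eqref{eq:order} with the same eigenvalues satisfy
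\[
\tilde\nu(2\eps)\le2\,\nu(\eps),\qquad 0<\eps<\tfrac12 .
\]
Equality occurs for every even $N$. Indeed, if $\lambda_1$ is small enough, Theorem \ref{thm:sym} provides a decomposition with $\nu(\eps)=N/2$. Since $s_{N-1}=1$, Theorem \ref{thm:general} (b) provides one with the same eigenvalues and $\tilde\nu(2\eps)\ge N$. Theorem \ref{thm:general} (c) quantifies the lack of scalability for arbitrary lengths and overlaps obeying \eqref{eq:order}. For equal subdomains, $K=N-1+(N^3-N)(\ell-\delta)^2/(6L\delta)$, which has the expected order $N^2\ell/\delta$.

The difference between the dimensions can also be seen without eigenvalues. On an interval, Theorem \ref{thm:general} (c) gives $\nu(\eps)\le16\,\nu(1/2)+2\nu(\eps^k)/k$ for all $k\ge1$. If $d\ge2$, take an integer $t\ge1$ and realise $c_n=2^{-n^2}$ for $n\le t^2$. For $\eps=2^{-t^2}$ and $k=t^2$, the left-hand side is then $t$ and the right-hand side is $18$. We stress that the components of the subdomains in Theorem \ref{thm:any} have widely separated sizes. The theorem makes no claim about shape-regular decompositions.

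The Markov chain behind \eqref{eq:T} is not reversible for $N\ge3$, so the known results on passage times do not apply as they stand. They are nevertheless the models for our product formulas, see \cite{KM,Keilson,Fill} and, for two absorbing ends, \cite{MZ}. The upper bound in Theorem \ref{thm:general} (a) has a reversible counterpart in \cite{Miclo}. Theorem \ref{thm:sym} (b) parallels the inverse problems for symmetric strings \cite{GK} and anti-bidiagonal matrices \cite{Holtz}. None of these results is assumed below. The three theorems are proved in Sections \ref{sec:general}, \ref{sec:sym} and \ref{sec:any}.

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

Throughout, $z\ne0$ and $w=z^2$. We consider affine functions $u_1,\dots,u_N$ linked by
\begin{equation}\label{eq:match}
u_{j+1}(a_{j+1})=z\,u_j(a_{j+1}),\qquad u_j(b_j)=z\,u_{j+1}(b_j),\qquad 1\le j<N .
\end{equation}
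Any one of them determines the others. The Wronskian of two affine functions is the constant
\begin{equation}\label{eq:W}
W(u,v):=u'v-uv'=\frac{u(y)v(x)-u(x)v(y)}{y-x},\qquad x\neq y .
\end{equation}
Taking $x=a_{j+1}$ and $y=b_j$ shows that $W(u_j,v_j)$ is independent of $j$ for two solutions of \eqref{eq:match}. Define affine functions $\phi_j,\psi_j$ of $x$, with coefficients that are polynomials in $w$, by
\begin{align*}
\phi_1(x)&=x,&\phi_{j+1}(a_{j+1})&=w\,\phi_j(a_{j+1}),&\phi_{j+1}(b_j)&=\phi_j(b_j),\\
\psi_N(x)&=L-x,&\psi_j(a_{j+1})&=\psi_{j+1}(a_{j+1}),&\psi_j(b_j)&=w\,\psi_{j+1}(b_j).
\end{align*}
Then $z^{-j}\phi_j$ and $z^j\psi_j$ solve \eqref{eq:match}. Hence
\[
D(w):=W(\phi_j,\psi_j)=\psi_1(0)=\phi_N(L)\qquad\text{for all } j .
\]
The degree of $\phi_j$ in $w$ is at most $j-1$. At $w=1$ we have $\phi_j(x)=x$, $\psi_j(x)=L-x$ and $D=L$.

Let $y_j(w)$ be the root of the affine function $\phi_j$, so that $\phi_j(x)=\phi_j'\,(x-y_j)$, where $\phi_j'$ is the slope. These rational functions of $w$ satisfy
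\begin{equation}\label{eq:rec}
y_1=0,\qquad\frac{y_{j+1}-a_{j+1}}{y_{j+1}-b_j}=w\,\frac{y_j-a_{j+1}}{y_j-b_j}.
\end{equation}
To analyse this recursion we introduce, for $k\ge0$, the classes
\begin{align*}
\mathcal Y_k&:=\Bigl\{y(w)=\beta+\sum_{i=1}^k\frac{\alpha_i}{w-p_i}\ :\ y(1)=0\Bigr\},\\
\mathcal R_k&:=\Bigl\{r(w)=\gamma+\sum_{i=1}^k\frac{\alpha_i}{p_i-w}\ :\ \gamma>0,\ r(1)<1\Bigr\},
\end{align*}
where in both cases $\alpha_i>0$ and $1<p_1<\dots<p_k$. Between their poles, members of $\mathcal Y_k$ decrease and members of $\mathcal R_k$ increase. For fixed $\gamma>0$ and $p_1<\dots<p_k$, the two expressions
\begin{equation}\label{eq:interlace}
\gamma+\sum_{i=1}^k\frac{\alpha_i}{p_i-w}\quad(\alpha_i>0),\qquad
\gamma\prod_{i=1}^k\frac{o_i-w}{p_i-w}\quad(p_1<o_1<\dots<p_k<o_k)
\end{equation}
describe the same functions. One direction is the intermediate value theorem, and the other is a computation of residues.

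\begin{lemma}\label{lem:mob}
Let $0<a<b$ and $M(y):=(y-a)/(y-b)$. Each of the following maps is a bijection onto $\{r\in\mathcal R_k:r(1)=a/b\}$:
\begin{itemize}
\item[\rm(i)] $y\mapsto M(y)$, defined on $\{y\in\mathcal Y_k:y(\infty)<a\}$;
\item[\rm(ii)] $y\mapsto M(y)/w$, defined on $\{y\in\mathcal Y_{k+1}:y(0)=a,\ y(\infty)=b\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Both maps are injective, and $y(1)=0$ corresponds to $r(1)=a/b$. We use the identity $(M(y)-1)(y-b)=b-a$, and the fact that the residue of $1/f$ at a simple zero of $f$ has the sign of the derivative of $f$. In each case below, the degree shows that there are no zeros other than those listed.

(i) Given $y$, the function $y-b$ is negative at infinity. It has one zero between any two consecutive poles and one beyond the last pole, each with negative derivative. So $M(y)$ has $k$ simple poles in $(1,\infty)$ with negative residues, and $M(y(\infty))>0$. Thus $M(y)\in\mathcal R_k$. Conversely, given $r$, we have $0<\gamma\le r(1)<1$. With $p_0:=1$, the function $r-1$ has a zero with positive derivative in each $(p_{i-1},p_i)$. Hence $y=b+(b-a)/(r-1)$ lies in $\mathcal Y_k$, and $y(\infty)=b-(b-a)/(1-\gamma)<a$.

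(ii) Given $y$, the function $y-b$ has $k$ zeros between its $k+1$ poles, each with negative derivative, and $w(y-b)\to\sum\alpha_i>0$ at infinity. Since $M(y)$ vanishes at $w=0$, we get $M(y)/w\in\mathcal R_k$. Conversely, given $r$, the function
\[
wr(w)=\gamma w-\sum_i\alpha_i+\sum_i\frac{\alpha_ip_i}{p_i-w}
\]
increases from $-\infty$ to $+\infty$ on each of the $k+1$ intervals cut out by its poles, and is less than $1$ at $w=1$. So $wr-1$ has $k+1$ zeros in $(1,\infty)$, each with positive derivative. Hence $y=b+(b-a)/(wr-1)$ lies in $\mathcal Y_{k+1}$, with $y(0)=a$ and $y(\infty)=b$.
\end{proof}

\begin{lemma}\label{lem:bij}
The map $(a_2,b_1,\dots,a_{k+1},b_k)\mapsto y_{k+1}$ given by \eqref{eq:rec} is a bijection from the strictly increasing positive $2k$-tuples onto $\mathcal Y_k$. We have $y_{k+1}(\infty)=b_k$, where $b_0:=0$. For $x>b_k$, the polynomials $\phi_{k+1}'$ and $\phi_{k+1}(x)$ have degree $k$, and their respective zeros satisfy $1<p_1<o_1<\dots<p_k<o_k$.
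\end{lemma}

\begin{proof}
We have $\mathcal Y_0=\{0\}$. One step of \eqref{eq:rec} is the map (i) of Lemma \ref{lem:mob} followed by the inverse of (ii). By induction, $y_{k+1}\in\mathcal Y_k$, with $y_{k+1}(0)=a_{k+1}$ and $y_{k+1}(\infty)=b_k$. Conversely, let $y\in\mathcal Y_k$, $k\ge1$. The last two entries of the tuple must be $a=y(0)$ and $b=y(\infty)$. They satisfy $0<a<b$, because $y$ decreases strictly on $(-\infty,1]$. By Lemma \ref{lem:mob}, $y$ has a unique predecessor, which lies in $\mathcal Y_{k-1}$ and is smaller than $a$ at infinity. Bijectivity follows by induction.

The function $x-y_{k+1}=\phi_{k+1}(x)/\phi_{k+1}'$ is of the form \eqref{eq:interlace} with $\gamma=x-b_k$. Its numerator and denominator have degree at most $k$, which gives the last claim.
\end{proof}

In particular, $D=\phi_N(L)$ has $N-1$ simple zeros in $(1,\infty)$, which we write as $\lambda_1^{-2}<\dots<\lambda_{N-1}^{-2}$. If $D(z^2)=0$, then $u_j=z^{-j}\phi_j$ satisfies \eqref{eq:match} and $u_1(0)=u_N(L)=0$. The vector $f$ equal to $zu_j$ on $\Gamma\cap\Omega_j$ therefore satisfies $f=zTf$, and $f(a_2)\neq0$. This accounts for all $2N-2$ eigenvalues of $T$, and shows that
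\begin{equation}\label{eq:S}
\EE z^S=Lz^N/D(z^2).
\end{equation}

Next, let $X_n$ be the Markov chain on $\Gamma\cup\{0,L\}$ whose transition probabilities are the weights in \eqref{eq:T}. Let $\tau$ be the time at which it reaches $\{0,L\}$. Then
\begin{equation}\label{eq:surv}
\|T^n\|=\max_{x\in\Gamma}\PP_x(\tau>n).
\end{equation}

\begin{lemma}\label{lem:gf}
Let $0<z\le1$.
\begin{itemize}
\item[\rm(i)] For $x\in\Gamma\cap\Omega_j$,
\[
\EE_x[z^\tau;X_\tau=0]=z^j\psi_j(x)/D,\qquad \EE_x[z^\tau;X_\tau=L]=z^{N+1-j}\phi_j(x)/D .
\]
\item[\rm(ii)] For $j<N$ and $x\in[a_j,b_j]$, the function
$H_j(x):=\phi_j(x)\psi_j(a_{j+1})/(\delta_jD)$
is a power series in $z$ with non-negative coefficients. Moreover, $H_j(b_j)$ is the diagonal entry of $(I-zT)^{-1}$ at $b_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f$ be the first expectation, with $f(0)=1$ and $f(L)=0$, and let $u_j$ be its affine interpolant at $a_j,b_j$. Conditioning on the first step gives $f=zu_j$ on $\Gamma\cap\Omega_j$, which is \eqref{eq:match}. Since $u_N(L)=0$ and $u_1(0)=1$, we get $u_j=z^{j-1}\psi_j/D$. The second formula is proved in the same way.

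(ii) Let $g=\sum_nz^nT^n\one_{\{b_j\}}$, extended by zero at $0$ and $L$, and let $u_i$ interpolate $g$ at $a_i,b_i$. The $u_i$ satisfy \eqref{eq:match}, except that $u_j(b_j)=zu_{j+1}(b_j)+1$. Hence $u_j=Cz^{-j}\phi_j$ for some $C$, and $u_{j+1}$ is a multiple of $\psi_{j+1}$. Formula \eqref{eq:W} at the points $a_{j+1},b_j$ gives
\[
CD=W(u_j,z^j\psi_j)-W(u_{j+1},z^{j+1}\psi_{j+1})=z^j\psi_j(a_{j+1})/\delta_j .
\]
Thus $H_j(x)=u_j(x)$, which is a convex combination of $g(a_j)$ and $g(b_j)$.
\end{proof}

Taking $z=1$ gives $\PP_x(X_\tau=L)=x/L$. Let $\tau_x^-$ and $\tau_x^+$ have the law of $\tau$ under $\PP_x$, conditioned on $X_\tau=0$ and on $X_\tau=L$ respectively. We write $Y\preceq Z$ if $\PP(Y>n)\le\PP(Z>n)$ for all $n$.

\begin{lemma}\label{lem:cmp}
The variables $\tau^+_{a_2}$ and $\tau^-_{b_{N-1}}$ have the law of $S$, and $\tau^\pm_x\preceq S$ for all $x\in\Gamma$. If $x<y$ are consecutive points of $\Gamma$, then $S\preceq\tau_x^-+\tau_y^+$, the summands being independent.
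\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:gf} (i) and \eqref{eq:S}. To reach $L$ from one of $\Omega_1,\dots,\Omega_j$, the chain must visit $b_j$. By the strong Markov property, $\tau^+_{b_j}\preceq\tau^+_{a_2}$ for $1\le j<N$, and $\tau^+_{b_j}\preceq\tau^+_{a_j}$ for $2\le j<N$. For $2\le j<N$ and $x\in\Gamma\cap\Omega_j$, the law of $\tau_x^+-1$ is a mixture of those of $\tau^+_{a_j}$ and $\tau^+_{b_j}$. The former has weight $a_j(b_j-x)/(x(b_j-a_j))$, which decreases in $x$. So $\tau^+_{a_{j+1}}\preceq\tau^+_{b_{j-1}}\preceq S$. This covers all points of $\Gamma$, and reflection gives the claim for $\tau_x^-$.

For the last claim, divide the generating function of $\tau_x^-+\tau_y^+$ by that of $S$. If $x=a_{j+1}$ and $y=b_j$, Lemma \ref{lem:gf} (i) shows that the quotient is a positive multiple of
\[
\psi_j(a_{j+1})\phi_{j+1}(b_j)/D=\delta_jH_j(b_j).
\]
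Otherwise $x=b_{j-1}$ and $y=a_{j+1}$ both lie in $\Omega_j$. By \eqref{eq:W}, the quotient is then a positive multiple of
\[
z\,\psi_j(x)\phi_j(y)/D=z\bigl(y-x+\delta_jH_j(x)\bigr).
\]
In both cases it has non-negative coefficients and equals $1$ at $z=1$. Hence $\tau_x^-+\tau_y^+$ is distributed as $S$ plus an independent non-negative variable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) The law of $\tau$ under $\PP_x$ is a mixture of those of $\tau_x^\pm$. The upper bound therefore follows from \eqref{eq:surv} and Lemma \ref{lem:cmp}. Put $p:=1-\sqrt{1-s_{2n}}$ and note that $p\le s_{2n}\le s_n$. For consecutive points $x<y$,
\[
\PP(\tau_x^-\le n)\,\PP(\tau_y^+\le n)\le\PP(S\le2n)=(1-p)^2,
\]
so $\PP(\tau_x^->n)\ge p$ or $\PP(\tau_y^+>n)\ge p$. Let $x$ be the largest point of $\Gamma$ with $\PP(\tau_x^+>n)\ge p$. It exists because $a_2$ has this property. Then also $\PP(\tau_x^->n)\ge p$: this follows from the alternative above if $x<b_{N-1}$, and from Lemma \ref{lem:cmp} if $x=b_{N-1}$. Hence $\PP_x(\tau>n)\ge p$.

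(b) For $0<t\le1$, put $h(x):=L-x+tx$ and $\theta(x):=tLx/h(x)$. Then
\[
\theta(y)-\theta(x)=\frac{tL^2(y-x)}{h(x)h(y)},
\]
and $\theta$ is an increasing bijection of $[0,L]$. By \eqref{eq:T}, the matrix $T_t$ of the decomposition $\theta(\Omega_j)$ has entries $T(x,y)h(y)/h(x)$. It is thus similar to $T$, and $\|T_t^n\|=\max_x(T^nh)(x)/h(x)$. As $t\to0$, we have $h(x)\to L\,\PP_x(X_\tau=0)$. So $\|T_t^n\|\to\max_x\PP(\tau_x^->n)$, which equals $s_n$ by Lemma \ref{lem:cmp}.

(c) By Lemma \ref{lem:gf} (ii), the diagonal entry of $(I-T)^{-1}$ at $b_j$ is $b_j(L-a_{j+1})/(L\delta_j)$. Reflection gives the same value at $a_{j+1}$. Taking the trace yields $K=\sum_i(1-\lambda_i^2)^{-1}$. In particular $K\ge N-1$, and $\EE S=2K-N+2\ge K$.

For consecutive points $x<y$, one of $\EE\tau_x^-$ and $\EE\tau_y^+$ is at least $\EE S/2$. The selection argument in (a) gives a point $x$ with $\EE_x\tau\ge\EE S/2$. By submultiplicativity,
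\[
K/2\le\EE_x\tau\le\sum_{n\ge0}\|T^n\|\le\nu(\eps)/(1-\eps).
\]
Together with $\|T^n\|\ge\rho^n$, this proves the lower bound. For $1\le z\le\rho^{-1/2}$ we have $\lambda_i^2z^2\le\lambda_i$, and so
\[
z\frac{d}{dz}\log\EE z^S\le N+\sum_i\frac{2\lambda_i}{1-\lambda_i}\le\sum_i\frac2{1-\lambda_i}\le4K .
\]
Thus $\EE z^S\le z^{4K}$ at $z=\rho^{-1/2}$, and Markov's inequality gives $\|T^n\|\le s_n\le\rho^{(n+1-4K)/2}$. This is at most $\eps$ for $n=\lfloor4K+2\log\eps/\log\rho\rfloor$. Finally, $1/\log(1/\rho)\le2/(1-\rho^2)\le2K$.
\end{proof}

\section{Proof of Theorem \ref{thm:sym}}\label{sec:sym}

Let $m:=\lfloor N/2\rfloor$ and $w_i:=\lambda_i^{-2}$. For a symmetric decomposition we have $\psi_j(x)=\phi_{N+1-j}(L-x)$. Let $x_*$ be the largest point of $\Gamma$ below $L/2$, that is, $a_{m+1}$ for even $N$ and $b_m$ for odd $N$. For equal subdomains, it is shown in \cite{CHS1} that $T^n\one$ is largest at the centre. Only symmetry is needed for this.

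\begin{lemma}\label{lem:centre}
For a symmetric decomposition, $\|T^n\|=\PP_{x_*}(\tau>n)$ for all $n$.
\end{lemma}

\begin{proof}
Let $\tau_x$ have the law of $\tau$ under $\PP_x$, and let $2\le j\le\lceil N/2\rceil$. The chain can leave the interval $(a_j,L-a_j)=\Omega_j\cup\dots\cup\Omega_{N+1-j}$ only through its endpoints. From both endpoints the remaining time has the same law. Hence $\tau_{a_j}\preceq\tau_x$ for every $x\in\Gamma$ in this interval. In particular $\tau_{a_j}\preceq\tau_{b_{j-1}}$. If $j\le m$, then also $\tau_{a_j}\preceq\tau_{b_j}$, and \eqref{eq:T} gives $\tau_{b_{j-1}}\preceq\tau_{a_{j+1}}$. Thus $\tau_x$ increases along $a_2<b_1<a_3<\cdots$ up to $x_*$. Symmetry and \eqref{eq:surv} finish the proof.
\end{proof}

The left-hand side of \eqref{eq:curve} is therefore $F(z):=\EE_{x_*}z^\tau$.

\begin{proof}[Proof of Theorem \ref{thm:sym} (a) and (b) for $N=2m+1$]
Put $\phi:=\phi_{m+1}$. Since $\psi_{m+1}(x)=\phi(L-x)$, we have $D=2\phi'\phi(L/2)$. Lemma \ref{lem:gf} (i) gives
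\[
F(z)=z^{m+1}\,\frac{\phi(x_*)+\phi(L-x_*)}{D}=\frac{z^{m+1}}{\phi'} .
\]
By Lemma \ref{lem:bij} with $x=L/2>b_m$, the zeros of $\phi'$ are $w_1,w_3,\dots,w_{2m-1}$, and those of $\phi(L/2)$ are $w_2,w_4,\dots,w_{2m}$. As $F(1)=1$, this proves \eqref{eq:curve}. It also shows that
\begin{equation}\label{eq:odd}
\frac L2-y_{m+1}(w)=\frac L2\prod_{i=1}^m\frac{(w_{2i}-w)(w_{2i-1}-1)}{(w_{2i-1}-w)(w_{2i}-1)} .
\end{equation}
Now let $1<w_1<\dots<w_{2m}$ be arbitrary. By \eqref{eq:interlace}, formula \eqref{eq:odd} defines a function $y_{m+1}\in\mathcal Y_m$ with $y_{m+1}(\infty)<L/2$. By Lemma \ref{lem:bij}, it comes from exactly one tuple $0<a_2<\dots<b_m<L/2$. Reflection completes this tuple to a symmetric decomposition, for which $D=2\phi'\phi(L/2)$ vanishes at all $w_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym} (a) and (b) for $N=2m$]
Put $a:=a_{m+1}$, $b:=b_m=L-a$, $A:=\phi_m(a)$ and $B:=\phi_m(b)$. Then $\psi_m(a)=\psi_{m+1}(a)=B$ and $\psi_m(b)=w\psi_{m+1}(b)=wA$. By \eqref{eq:W} and Lemma \ref{lem:gf} (i),
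\[
D=\frac{(B-zA)(B+zA)}{b-a},\qquad F(z)=\frac{z^m(B+zA)}{D}=\frac{(b-a)z^m}{B-zA}.
\]
By Lemmas \ref{lem:mob} and \ref{lem:bij}, the function $r:=A/B=(y_m-a)/(y_m-b)$ belongs to $\mathcal R_{m-1}$. Let $p_i$ and $o_i$ be its poles and zeros, and set $o_0:=0$, $p_m:=\infty$. The function $\sqrt w\,r(w)$ runs from $0$ to $+\infty$ on each $(o_{i-1},p_i)$, and from $-\infty$ to $0$ on each $(p_i,o_i)$. So the equation $z\,r(z^2)=1$ has $2m-1$ solutions of increasing modulus and alternating sign, the first being positive. They are all the zeros of $B-zA$, whose degree in $z$ is at most $2m-1$. Their squares are the zeros of $D$. Hence they are the numbers $1/\mu_i$, and \eqref{eq:curve} follows.

Now let the $\lambda_i$ be prescribed, put $\mu_i:=(-1)^{i-1}\lambda_i$, and write
\[
q(z):=\prod_{i=1}^{2m-1}(1-\mu_iz)=q_0(z^2)-z\,q_1(z^2).
\]
By the previous paragraph, a symmetric decomposition with these eigenvalues must have $r=q_1/q_0$. We check that this quotient lies in $\mathcal R_{m-1}$. From $q(1/\mu_i)=0$ we obtain
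\[
2q_0(w_i)=\prod_l\bigl(1+\mu_l/\mu_i\bigr),\qquad q_1(w_i)=\mu_i\,q_0(w_i).
\]
The negative factors in the product are those with $l<i$ and $i-l$ odd. So the signs of $q_0(w_i)$ are $+,-,-,+,+,\dots$, and those of $q_1(w_i)$ are $+,+,-,-,+,\dots$. For $1\le i<m$, it follows that $q_0$ has a zero in $(w_{2i-1},w_{2i})$ and $q_1$ has one in $(w_{2i},w_{2i+1})$. Both polynomials have degree at most $m-1$, and $r(w_1)=\lambda_1>0$. Hence $r$ has the form \eqref{eq:interlace}, and $0<r(1)\le r(w_1)<1$. Thus $r\in\mathcal R_{m-1}$.

The conditions $a/b=r(1)$ and $a+b=L$ determine $a$ and $b$. Lemma \ref{lem:mob} (i) and Lemma \ref{lem:bij} then give exactly one tuple $0<a_2<\dots<b_{m-1}<a$ with $A/B=r$; it is empty if $m=1$. For the resulting symmetric decomposition, $B-zA$ vanishes at each $1/\mu_i$, and so $D$ vanishes at each $w_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym} (c)]
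For odd $N$, formula \eqref{eq:curve} says that $\|T^n\|=\PP(Y>k)$ with $k=\lfloor(n-m-1)/2\rfloor$, where $Y$ is a sum of independent geometric variables. Log-concavity of sequences is preserved by convolution and by passing to tails. Hence $\PP(Y>k+1)/\PP(Y>k)$ is non-increasing in $k$. Its limit is $\rho^2$, because $\|T^n\|^{1/n}\to\rho$.

For even $N\ge4$, the function $\sum_n\|T^n\|z^n=(1-F(z))/(1-z)$ has simple poles exactly at the points $1/\mu_i$. So $\|T^n\|=\sum_iC_i\mu_i^n$ for large $n$, with all $C_i\ne0$. Therefore
\[
\|T^{n+2}\|-\rho^2\|T^n\|\sim C_2(\lambda_2^2-\lambda_1^2)(-\lambda_2)^n,
\]
which alternates in sign.
\end{proof}

\section{Proof of Theorem \ref{thm:any}}\label{sec:any}

We arrange the subdomains so that $T$ acts almost as a shift with weights $c_j/c_{j-1}$. Each weight is produced by thinning out a subset of $\partial\Omega$. This is impossible in one dimension, where the boundary consists of two points.

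In this section the subdomains are numbered from $0$ to $m$. We shall choose compact sets $\partial\Omega=E_0\supset E_1\supset\dots\supset E_m$ and positive numbers $\sigma_0,\dots,\sigma_m$ with $\sigma_j\le\sigma_{j-1}/4$. We put
\[
U_j:=\{x\in\Omega:\dist(x,E_j)<\sigma_j\},\qquad V_j:=\{x\in\Omega:\dist(x,E_j)\le2\sigma_j\},
\]
and, with $U_{-1}:=\Omega$ and $V_{m+1}:=\emptyset$,
\[
\Omega_j:=U_{j-1}\setminus V_{j+1},\qquad 0\le j\le m .
\]
Since $V_{j+1}\subset U_j$, these sets cover $\Omega$. The distance to $E_j$ is at least $2\sigma_j$ on $\overline\Omega_i$ for $i<j$, and at most $\sigma_j$ on $\overline\Omega_i$ for $i>j$. So only consecutive closures meet.

Each $E_j$ will be either $\partial\Omega$ or a finite disjoint union of small closed geodesic balls of $\partial\Omega$. We always take $\sigma_j$ so small that the level sets of $\dist(\cdot,E_j)$ at $\sigma_j$ and $2\sigma_j$ are $C^1$ hypersurfaces, transversal to $\partial\Omega$ wherever they meet it. The $\Omega_j$ are then Lipschitz and form a chain decomposition. The set $\Gamma_j:=\Gamma\cap\Omega_j$ is contained in these two level sets, hence in $V_j\setminus U_j$. The set $\Gamma_0$ is a non-empty compact subset of $\Omega$.

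Start a Brownian motion at $X_0=x\in\Gamma$. Let $X_{n+1}$ be the point at which it next leaves the subdomain containing $X_n$, and let $\tau$ be the first index with $X_\tau\in\partial\Omega$. By the strong Markov property, $T^n\one(x)=\PP_x(\tau>n)$. A step from $\Gamma_j$ leads forward to $\Gamma_{j+1}$, backward to $\Gamma_{j-1}$, or to $\partial\Omega$. Let $\omega(x,\cdot)$ be the harmonic measure of $\Omega$, and let $h_j(x)$ be the probability of hitting $V_j$ before $\partial\Omega$. Given $\eta>0$, we impose the following conditions for $1\le j\le m$, with some numbers $t_j\in(0,1]$:
\begin{itemize}
\item[(C1)] $|\omega(x,E_j)-t_j\,\omega(x,E_{j-1})|\le\eta$ for $x\in\Omega\setminus U_{j-1}$;
\item[(C2)] $0\le h_j(x)-\omega(x,E_j)\le\eta$ for $x\in\Omega\setminus U_{j-1}$;
\item[(C3)] from any point of $V_j$, the probability of hitting $\Omega\setminus U_{j-1}$ before $\partial\Omega$ is at most $\eta$.
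\end{itemize}

\begin{lemma}\label{lem:shift}
Let $n\ge1$ and $0\le i\le m$, and assume {\rm(C1)--(C3)} for $1\le j\le\min\{i+n,m\}$. If $i+n>m$, then $T^n\one\le n\eta$ on $\Gamma_i$. If $i+n\le m$, then the restriction of $T^n\one$ to $\Gamma_i$ depends only on the pairs $(E_j,\sigma_j)$ with $j\le i+n$, and
\[
T^n\one\ge h_{i+n},\qquad|T^n\one-t_{i+1}\cdots t_{i+n}\,\omega(\cdot,E_i)|\le3m\eta\qquad\text{on }\Gamma_i .
\]
\end{lemma}

\begin{proof}
By (C3), the probability of a backward step among the first $n$ is at most $n\eta$. If $i+n>m$, the event $\tau>n$ requires such a step. Let $i+n\le m$. The first $n$ steps take place in $\Omega_0,\dots,\Omega_{i+n-1}$. These sets depend only on the stated data and do not meet $V_{i+n}$. Hence a path that hits $V_{i+n}$ has $\tau>n$. Conversely, if $\tau>n$ and none of these steps is backward, then $X_n\in V_{i+n}$. Thus $0\le T^n\one-h_{i+n}\le n\eta$. Since $\Gamma_i$ does not meet $U_{j-1}$ for $j>i$, we may apply (C2) once and (C1) $n$ times. The total error is at most $(2n+1)\eta\le3m\eta$.
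\end{proof}

We shall use the uniform regularity of a smooth boundary. For fixed $r>0$, the probability that Brownian motion gets to distance $r$ from its starting point $x$ before hitting $\partial\Omega$ tends to zero uniformly as $\dist(x,\partial\Omega)\to0$.

\begin{lemma}\label{lem:thin}
Let $0<\eta\le\kappa\le1/4$, and let the pairs $(E_i,\sigma_i)$ with $i<j$ be given. There are a number $\sigma_j$ and an increasing family of sets $E(t)\subset E_{j-1}$ such that, for each $t\in[\kappa,1-\kappa]$, the choice $E_j=E(t)$, $t_j=t$ is admissible and satisfies {\rm(C1)--(C3)}. The corresponding function $h_j(x;t)$ is continuous in $t$, uniformly for $x\in\Gamma_0$.
\end{lemma}

\begin{proof}
By Vitali's covering theorem, there are finitely many disjoint closed geodesic balls in $E_{j-1}$, of arbitrarily small radii, which leave an arbitrarily small area of $E_{j-1}$ uncovered. For $0<t\le1$, shrink each ball concentrically to $t$ times its area, and let $E(t)$ be the union. The Poisson kernel of $\Omega$ is bounded and uniformly continuous on $(\Omega\setminus U_{j-1})\times E_{j-1}$. For a fine enough family of balls we therefore have
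\begin{equation}\label{eq:thin}
|\omega(x,E(t))-t\,\omega(x,E_{j-1})|\le\eta/4,\qquad x\in\Omega\setminus U_{j-1},\quad 0<t\le1 .
\end{equation}
This gives (C1).

Choose $0<r<\sigma_{j-1}/2$ such that, for all $t\in[\kappa,1-\kappa]$, the points of $\partial\Omega$ within distance $2r$ of $E(t)$ belong to $E(t+\eta/4)$. Then choose $\sigma_j\le r/2$ small enough for two purposes. First, the condition on level sets holds for this compact family of sets $E(t)$. Second, a Brownian motion started within $2\sigma_j$ of $\partial\Omega$ hits $\partial\Omega$ before moving by $r$, with probability at least $1-\eta/4$. On this event, a path from $V_j$ stays in $U_{j-1}$ and ends in $E(t+\eta/4)$. This proves (C3). Together with the strong Markov property and \eqref{eq:thin}, it also gives
\[
h_j(x;t)\le\omega(x,E(t+\eta/4))+\eta/4\le\omega(x,E(t))+\eta,\qquad x\in\Omega\setminus U_{j-1}.
\]
Every path that ends in $E(t)$ passes through $V_j$, so (C2) holds.

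Let $Z(t)$ be the distance between $E(t)$ and the path stopped at $\partial\Omega$. It is continuous in $t$. The event $Z(t)=2\sigma_j$ has probability zero. Indeed, when the path first hits $V_j$ it lies on a sphere of radius $2\sigma_j$ centred in $E(t)$, and almost surely it enters the open ball at once. Moreover, the points of $\partial\Omega$ at distance exactly $2\sigma_j$ from $E(t)$ have zero area, by transversality. Hence $h_j(x;t)=\PP_x(Z(t)<2\sigma_j)$ is continuous in $t$. These functions are harmonic and bounded by one in a fixed neighbourhood of $\Gamma_0$. They are thus equicontinuous on $\Gamma_0$, which gives uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $k$ be the largest index with $c_k=1$. By \eqref{eq:sub}, $c_j<c_{j-1}$ for $j>k$. Fix $\kappa\in(0,1/4]$ with $c_j/c_{j-1}\in[2\kappa,1-2\kappa]$ for these $j$, and let $0<\eta\le\kappa c_m/(6m)$. Starting from a small $\sigma_0$, we choose $(E_j,\sigma_j,t_j)$ inductively so that (C1)--(C3) hold and
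\begin{equation}\label{eq:exact}
\sup_{\Gamma_0}T^j\one=c_j .
\end{equation}
As $\omega(\cdot,E_0)=1$, Lemma \ref{lem:shift} then yields
\begin{equation}\label{eq:prod}
|t_1\cdots t_j-c_j|\le3m\eta .
\end{equation}

For $j\le k$ take $E_j=\partial\Omega$ and $t_j=1$. Conditions (C1) and (C2) are trivial, and (C3) holds for small $\sigma_j$. Since $h_j=1$, Lemma \ref{lem:shift} gives \eqref{eq:exact}.

For $j>k$ take the family of Lemma \ref{lem:thin}, and let $f(t)$ be the resulting value of $\sup_{\Gamma_0}T^j\one$. A path from $\Gamma_0$ that hits $V_j$ has $\tau>j$. A path that does not hit $V_j$ makes the same steps as it would if $V_j$ were empty. So $\{\tau>j\}$ is the union of the event that $V_j$ is hit and an event that does not depend on $t$. As the sets $V_j$ increase with $t$,
\[
|f(t)-f(s)|\le\sup_{x\in\Gamma_0}|h_j(x;t)-h_j(x;s)|,
\]
and $f$ is continuous. By Lemma \ref{lem:shift} and \eqref{eq:prod} for $j-1$, we have $|f(t)-t\,c_{j-1}|\le6m\eta\le\kappa c_{j-1}$. Hence $f(\kappa)\le c_j\le f(1-\kappa)$, and the intermediate value theorem provides $t_j$ with \eqref{eq:exact}.

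It remains to bound $T^n\one$ on $\Gamma_i$ for $i\ge1$. For $n\le k$ we have $T^n\one\le1=c_n$. Let $k<n\le m$. If $i+n\le m$, then Lemma \ref{lem:shift} and \eqref{eq:prod} give
\[
\sup_{\Gamma_i}T^n\one\le\frac{c_{i+n}+3m\eta}{c_i-3m\eta}+3m\eta .
\]
As $\eta\to0$, the right-hand side tends to $c_{i+n}/c_i$, which is less than $c_n$ by \eqref{eq:sub}. If $i+n>m$, the supremum is at most $m\eta<c_n$. So for small $\eta$ we have $\|T^n\|=c_n$ for all $n\le m$. By Lemma \ref{lem:shift}, we also have $\|T^{m+1}\|\le(m+1)\eta\le\eps$.

Finally, every pointwise limit of convergence curves is submultiplicative, lies in $[0,1]$ and starts from $1$. Conversely, let $(c_n)_{n\ge0}$ be such a sequence. For $0<\alpha<1$, the sequence $\max\{c_n,\alpha^n\}e^{-\alpha n^2}$ is positive and decreasing, and satisfies \eqref{eq:sub} for every $m$. We realise its terms up to index $m$ and let $m\to\infty$, $\alpha\to0$.
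\end{proof}

\begin{thebibliography}{99}

\bibitem{BDKP} N. Bootland, V. Dolean, A. Kyriakis and J. Pestana. Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices. \emph{Electron. Trans. Numer. Anal.} 55 (2022), 112--141.

\bibitem{CCGV} F. Chaouqui, G. Ciaramella, M. J. Gander and T. Vanzan. On the scalability of classical one-level domain-decomposition methods. \emph{Vietnam J. Math.} 46 (2018), 1053--1088.

\bibitem{CG} G. Ciaramella and M. J. Gander. Analysis of the parallel Schwarz method for growing chains of fixed-sized subdomains: Part I. \emph{SIAM J. Numer. Anal.} 55 (2017), 1330--1356.

\bibitem{CHS1} G. Ciaramella, M. Hassan and B. Stamm. On the scalability of the parallel Schwarz method in one-dimension. arXiv:1912.10971.

\bibitem{CHS2} G. Ciaramella, M. Hassan and B. Stamm. On the scalability of the Schwarz method. arXiv:1902.03670.

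\bibitem{Fill} J. A. Fill. The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof. arXiv:0707.4042.

\bibitem{GZ} M. J. Gander and H. Zhang. Schwarz methods by domain truncation. arXiv:2207.09791.

\bibitem{GK} F. R. Gantmacher and M. G. Krein. \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v{s}. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 465--469.

\bibitem{Halmos} P. R. Halmos. \emph{A Hilbert Space Problem Book}, 2nd ed. Springer, 1982.

\bibitem{Holtz} O. Holtz. The inverse eigenvalue problem for symmetric anti-bidiagonal matrices. \emph{Linear Algebra Appl.} 408 (2005), 268--274.

\bibitem{KM} S. Karlin and J. McGregor. Coincidence properties of birth and death processes. \emph{Pacific J. Math.} 9 (1959), 1109--1140.

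\bibitem{Keilson} J. Keilson. \emph{Markov Chain Models: Rarity and Exponentiality}. Springer, 1979.

\bibitem{Lions} P.-L. Lions. On the Schwarz alternating method II: stochastic interpretation and order properties. In \emph{Domain Decomposition Methods (Los Angeles, 1988)}, SIAM, 1989, 47--70.

\bibitem{MZ} Y.-H. Mao and C. Zhang. Hitting time distributions for birth--death processes with bilateral absorbing boundaries. \emph{Probab. Engrg. Inform. Sci.} 31 (2017).

\bibitem{Miclo} L. Miclo. On absorption times and Dirichlet eigenvalues. \emph{ESAIM Probab. Stat.} 14 (2010), 117--150.

\bibitem{RS} A. Reusken and B. Stamm. Analysis of the Schwarz domain decomposition method for the conductor-like screening continuum model. arXiv:2006.01935.

\end{thebibliography}
\end{document}
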